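# A Simple Constant Factor Approximation for Metric Min-Sum k-Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *min-sum $k$-clustering*, the $n$ points of a metric space must be divided into $k$ clusters so that the distances within clusters have the least possible sum. Bartal, Charikar and Raz obtained an $O(\frac1\epsilon\log^{1+\epsilon}n)$ approximation in time $n^{O(1/\epsilon)}$, and Behsaz et al. improved the ratio to $O(\log n)$. Both proofs embed the metric into trees and then use dynamic programming. We give a short, self-contained proof that needs neither tool. It yields a stronger statement: a deterministic polynomial time algorithm with a constant approximation ratio, which uses at most $k$ clusters and discards no points.

## 1. INTRODUCTION

One of the most direct ways to judge a clustering is to add up the distances between points that are placed together. This leads to the MIN-SUM $k$-CLUSTERING problem: given a metric $d$ on $n$ points, find a partition $C_1,\ldots,C_k$ that minimizes

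$$\sum_{i=1}^k\ \sum_{\{x,y\}\subseteq C_i} d(x,y).$$

The objective goes back to Sahni and Gonzalez [13]. For fixed $k$, Guttmann-Beck and Hassin [9] found a 2-approximation and Fernandez de la Vega et al. [7] an approximation scheme. Karthik et al. [11] recently gave a fixed parameter scheme. When $k$ is part of the input, the problem is APX-hard [8].

The first non-trivial guarantee for arbitrary $k$ is the theorem of Bartal, Charikar and Raz [2], a ratio of $O(\frac1\epsilon\log^{1+\epsilon}n)$ in time $n^{O(1/\epsilon)}$. The simplest earlier proof of it that we know is due to Behsaz, Friggstad, Salavatipour and Sivakumar [3]. They apply the tree embedding theorem of Fakcharoenphol, Rao and Talwar [6], which can be derandomized as in [4]. They then round cluster sizes to powers of two, establish structural properties of optimal solutions on a tree, and find such a solution by dynamic programming. Their ratio of $O(\log n)$ is still listed as the best known in [5, 11]. Constant ratios were known if one may use $O(k)$ clusters [2], or discard a small fraction of the points, as shown by Banerjee, Ostrovsky and Rabani [1].

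We prove the theorem of [2] directly in the given metric, using little more than the triangle inequality and averaging. The logarithm disappears along with the embedding, so we obtain the constant factor approximation whose existence was suggested in [2]. The proof invokes no outside theorem.

The plan is the one Jain and Vazirani [10] introduced for $k$-median. We first replace the limit of $k$ clusters by a price per cluster. We then combine two solutions found at nearby prices, one with more than $k$ clusters and one with at most $k$.

For the first step, the closest earlier work is [1] and the bicriteria algorithm of [2]. As in [1], points have budgets, there is a constraint for every possible cluster, and affordable clusters are found by sorting. As in [2], small clusters are treated first. The form of our budgets is also reminiscent of the radii of Mettu and Plaxton [12]. The difficulty, which forces [1] to discard points, is that affordable clusters of very different sizes may overlap. We resolve it with one rule. A point joins an existing cluster if there is a cheap one. Otherwise it opens a new cluster, which takes its members away from the old ones. Since all the old clusters were expensive, the saving makes up for the budgets already spent.

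For the second step, it is remarked in [1] that a careful rounding can avoid losing points. Our rounding lets each cluster choose a parent through one random point. The clusters then form a forest, and any vertex cover of this forest gives a clustering.

## 2. PRELIMINARIES

Let $(V,d)$ be the metric space. For $A,B\subseteq V$ write

$$d(A,B)=\sum_{x\in A}\sum_{y\in B}d(x,y),\qquad \mathrm{cost}(A)=\tfrac12\,d(A,A).$$

In particular, $d(x,A)$ denotes the *sum* of the distances from $x$ to the points of $A$. The cost of a family $P$ of clusters is the sum of their costs, and $|P|$ is the number of clusters.

DEFINITION 1 (MIN-SUM $k$-CLUSTERING). *Given $(V,d)$ and $k\ge1$, find a partition of $V$ into at most $k$ clusters of minimum cost. This minimum is denoted by $\mathrm{OPT}$.*

Splitting a cluster never increases the cost, so it makes no difference to ask for exactly $k\le n$ clusters.

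The *center* $c_A$ of a nonempty set $A$ is a point $c\in A$ minimizing $d(c,A)$. The following relation between costs and centers is standard [9, 2].

CLAIM 1. *For all nonempty $A,B\subseteq V$ and all $c\in V$,*

$$d(A,B)\le |B|\,d(c,A)+|A|\,d(c,B), \tag{1}$$

$$|A|\,d(c_A,A)\le 2\,\mathrm{cost}(A). \tag{2}$$

PROOF. For (1), sum $d(x,y)\le d(c,x)+d(c,y)$ over $x\in A$ and $y\in B$. For (2), sum $d(c_A,A)\le d(x,A)$ over $x\in A$. $\square$

We will freely use two special cases of (1): $\mathrm{cost}(A)\le|A|\,d(c,A)$, and $d(x,A)\le d(c,A)+|A|\,d(x,c)$.

## 3. A CONSTANT FACTOR APPROXIMATION

Section 3.1 solves the problem in which every cluster has a price $z$. Section 3.2 shows how to interpolate between two partitions, and Section 3.3 chooses the price. We make no attempt to optimize constants.

### 3.1 Clustering at a fixed price

LEMMA 1. *Given $z>0$, one can compute in polynomial time a partition $P$ of $V$ such that*

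$$z|P|+\frac{\mathrm{cost}(P)}{50}\le zk+6\,\mathrm{OPT}. \tag{3}$$

The left side will be paid from budgets $\alpha_x$ held by the points. Write $\alpha(A)=\sum_{x\in A}\alpha_x$. For a point $c$, a nonempty set $S$ and a number $t$, call the triple $(c,S,t)$ *paid* if

$$\sum_{y\in S}\min(\alpha_y,t)\ \ge\ z+2|S|\,d(c,S). \tag{4}$$

The left side of (4) is at most $|S|\,t$, so a paid triple satisfies

$$t\ge z/|S| \qquad\text{and}\qquad t\ge d(c,S). \tag{5}$$

The budgets are supplied by an auxiliary lemma.

LEMMA 2. *One can compute budgets in polynomial time such that:*

*(a) $\alpha(A)\le z+6\,\mathrm{cost}(A)$ for every $A\subseteq V$;*

*(b) every point $x$ comes with a paid triple $(c,S,t)$, its witness, for which $\alpha_x=t+|S|\,d(x,c)$.*

PROOF. Start with all budgets infinite, and repeat the following round as long as possible. Among the paid triples $(c,S,t)$ whose pair $(c,|S|)$ has not been used in an earlier round, choose one with the smallest $t$. Then set

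$$\alpha_x\leftarrow\min\big(\alpha_x,\ t+|S|\,d(x,c)\big)\qquad\text{for all }x\in V.$$

There are at most $n^2$ rounds. Lowering budgets creates no new paid triples, so the chosen values of $t$ never decrease. Hence, once a triple is chosen, the numbers $\min(\alpha_y,t)$ no longer change, and the triple remains paid.

To prove (a) for a nonempty $A$, let $c=c_A$ and $s=|A|$. Suppose the pair $(c,s)$ was used, with value $t$. Then

$$\sum_{y\in A}\min(\alpha_y,t)\le z+2s\,d(c,A),$$

since otherwise $(c,A,t')$ would have been paid for some $t'<t$. The update in that round ensures $\alpha_y\le\min(\alpha_y,t)+s\,d(y,c)$, so $\alpha(A)\le z+3s\,d(c,A)$.

If the pair was never used, then at the end $(c,A,t)$ is unpaid for every $t$. Letting $t\to\infty$ gives $\alpha(A)\le z+2s\,d(c,A)$. In both cases (a) follows from (2).

In particular, all budgets end up finite. The triple that last lowered $\alpha_x$ is a witness for $x$, which proves (b).

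*Running Time.* For given $c$, $s$ and $t$, the best set $S$ consists of the $s$ points with the largest values of $\min(\alpha_y,t)-2s\,d(y,c)$. The $t$-axis splits into $O(n^2)$ intervals on which these $n$ functions are linear and have a fixed order. The smallest $t$ is therefore found by solving one linear equation per interval. Each round multiplies the common denominator of the data by at most $n$, so all numbers have polynomial length. $\square$

PROOF OF LEMMA 1. We grow a family $P$ of disjoint clusters, initially empty. Call a point *covered* if it lies in one of them. We maintain the invariant

$$\Phi:=z|P|+\frac{\mathrm{cost}(P)}{50}\ \le\ \alpha(\text{covered points}).$$

Once all points are covered this gives (3), because summing (a) over the optimal clusters yields $\alpha(V)\le zk+6\,\mathrm{OPT}$.

Go through the points in nondecreasing order of the size of their witness sets, skipping those already covered. For a point $x$ with witness $(c,S,t)$ and $s=|S|$, perform three steps.

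1. *Split.* While some cluster has more than $50s$ points, cut it in two so that at least half of its cost disappears. To do so, place its points one at a time on the side where they add less cost [13].
2. *Open.* If no cluster $A$ has $d(c,A)\le50t$, remove the points of $S$ from their current clusters and make $S$ a new cluster. Drop any cluster that becomes empty.
3. *Join.* If $x$ is still uncovered, add it to a cluster $A$ with $d(c,A)\le50t$.

The last step is always possible, since by (5) a newly opened $S$ qualifies. Covered points stay covered. We check that each step preserves the invariant.

*Split.* Let $A$ have more than $50s$ points. It consists of part of one previously opened set, which had at most $s$ points, and of points added by earlier Join steps. By (5) and the processing order, each of the latter has budget at least $z/s$, and there are more than $49s$ of them.

Any $2s$ of these points have total budget at least $2z$, so by (a) they have cost at least $z/6$. A random choice of $2s$ of them contains a given pair with probability at most $(2/49)^2$. Therefore

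$$\mathrm{cost}(A)\ge(49/2)^2\,z/6>100z.$$

The cut adds one cluster and saves more than $50z$ in cost, so $\Phi$ decreases. Both sides are nonempty, so the loop ends within $n$ cuts.

*Open.* Let $Y$ be the set of points of $S$ that were already covered, and let $A_y$ be the old cluster of $y\in Y$. Since $d(c,A_y)>50t$ and $|A_y|\le50s$,

$$d(y,A_y)\ \ge\ d(c,A_y)-|A_y|\,d(y,c)\ \ge\ 50\big(t-s\,d(y,c)\big).$$

Removing $Y$ saves at least $\sum_{y\in Y}d(y,A_y)-\mathrm{cost}(S)$, because only pairs inside $S$ are counted twice in the sum. Including the new cluster, $\Phi$ grows by at most

$$z+\frac{2\,\mathrm{cost}(S)}{50}+s\,d(c,S)-t|Y|\ \le\ z+2s\,d(c,S)-t|Y|\ \le\ \alpha(S\setminus Y).$$

The last inequality follows from (4). The points of $S\setminus Y$ are exactly the newly covered ones.

*Join.* The cost grows by

$$d(x,A)\le d(c,A)+|A|\,d(x,c)\le50\big(t+s\,d(x,c)\big)=50\,\alpha_x,$$

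so $\Phi$ grows by at most $\alpha_x$. $\square$

### 3.2 Combining two partitions

The next lemma says that to move a fraction $a$ of the way from $|P|$ clusters down to $|Q|$ clusters, we need to pay only an $O(a)$ fraction of the cost of $Q$.

LEMMA 3. *Let $P$ and $Q$ be partitions of $V$ with $|Q|\le k<|P|$, and let $a=\frac{|P|-k}{|P|-|Q|}$. One can compute in polynomial time a partition into at most $k$ clusters whose cost is at most $72\,(\mathrm{cost}(P)+a\,\mathrm{cost}(Q))$.*

Put $K=\mathrm{cost}(P)+\mathrm{cost}(Q)$. A *forest on $(P,Q)$* has the clusters of $P$ and $Q$ as its vertices, and each of its edges joins a cluster of $P$ to a cluster of $Q$. A set that occurs in both partitions counts as two vertices. We need two facts about such forests, one metric and one combinatorial.

LEMMA 4. *One can compute in polynomial time a forest on $(P,Q)$, and a set $\hat A\supseteq A$ for every vertex $A$, such that $\sum_A\mathrm{cost}(\hat A)\le18K$ and every point lies in $\hat A\cap\hat B$ for some edge $AB$.*

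PROOF. Order the vertices by nondecreasing size. Every point belongs to two of them. Let $T_B$ be the set of points for which $B$ is the later of the two. The sets $T_B$ are disjoint and cover $V$.

Independently for each nonempty $T_B$, pick a uniformly random point of $T_B$, and make that point's other cluster the *parent* of $B$. Parents precede their children, so this defines a forest on $(P,Q)$.

The *pieces* of a vertex $A$ are $A$ itself and the sets $T_B$ of its children $B$. Let $\hat A$ be their union. A point of $T_B$ then lies in $\hat B$ and in $\hat A$, where $A$ is the parent of $B$, as required.

It remains to bound the cost. Over all vertices, pairs inside a single piece contribute at most $2K$. By (1), pairs between different pieces of $A$ contribute at most

$$Z_A=\sum_{X\ne Y}|X|\,d(c_A,Y),$$

where the sum is over ordered pairs of pieces of $A$. Different vertices choose their parents independently, so

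$$\mathbf E[Z_A]\ \le\ \mathbf E\Big[\sum_X|X|\Big]\cdot\mathbf E\Big[\sum_Y d(c_A,Y)\Big].$$

A vertex $B\ne A$ with $T_B\neq\emptyset$ becomes a child of $A$ with probability $|T_B\cap A|/|T_B|$. Hence the first factor is $|A|+\sum_{B\ne A}|T_B\cap A|\le2|A|$.

For the second factor, put $r_x=d(x,T_B)/|T_B|$ for $x\in T_B$. The triangle inequality gives $d(c_A,T_B)/|T_B|\le d(c_A,x)+r_x$. Summing over $x\in T_B\cap A$ and over $B\ne A$, we find that the second factor is at most

$$2\,d(c_A,A)+\sum_{x\in A\setminus T_A}r_x .$$

A point $x\in T_B$ lies in $A\setminus T_A$ for exactly one vertex $A$, and this vertex has $|A|\le|B|$. Also, by (1),

$$\sum_{x\in T_B}r_x=\frac{d(T_B,T_B)}{|T_B|}\le2\,d(c_B,B).$$

Together with (2), these bounds give

$$\sum_A\mathbf E[Z_A]\ \le\ 4\sum_A|A|\,d(c_A,A)+4\sum_B|B|\,d(c_B,B)\ \le\ 16K.$$

Finally, $\sum_AZ_A$ is a sum of polynomially many terms, each depending on at most two choices of parent. We can thus fix the parents one at a time without increasing its conditional expectation, and obtain $\sum_AZ_A\le16K$ deterministically. $\square$

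Let $N(R)$ denote the set of neighbors of a set $R$ of vertices.

LEMMA 5. *In any forest on $(P,Q)$, one can find in polynomial time at least $(|P|-|Q|)/2$ disjoint sets $R\subseteq P$ with $|N(R)|<|R|$.*

PROOF. Root every tree. The *surplus* of a vertex is the number of $P$-vertices in its subtree minus the number of $Q$-vertices there.

If no $Q$-vertex has positive surplus, then every vertex has surplus at most 1. At least $|P|-|Q|$ roots then have surplus 1, and the $P$-vertices of each of their trees form a suitable set.

Otherwise, take a lowest $Q$-vertex $v$ with positive surplus. Its children have surpluses at most 1, and these add up to at least 2. So two children have surplus exactly 1. Let $R$ consist of the $P$-vertices in their two subtrees. Its neighbors are among $v$ and the $|R|-2$ other vertices of these subtrees, so $|N(R)|<|R|$.

Delete the two subtrees. This lowers $|P|-|Q|$ by 2, and the remaining $P$-vertices keep all their neighbors. The lemma follows by induction. $\square$

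PROOF OF LEMMA 3. If $a>1/2$, return $Q$. Otherwise take the forest of Lemma 4, and give each point $x$ the weight

$$w_x=\sum_{A:\,x\in\hat A}d(x,\hat A).$$

The total weight is $2\sum_A\mathrm{cost}(\hat A)\le36K$.

Lemma 5 provides at least $(|P|-|Q|)/2\ge|P|-k$ disjoint subsets of $P$. Choose the $|P|-k$ subsets whose clusters contain the least weight, and let $R$ be their union. We have chosen at most a $2a$ fraction of the subsets, so the points in clusters of $R$ weigh at most $72aK$. Moreover, $|N(R)|\le|R|-(|P|-k)$.

Keep the vertices in $(P\setminus R)\cup N(R)$. There are at most $k$ of them, and they include an endpoint of every edge. A point whose $P$-cluster is kept stays there. Every other point $x$ moves to a kept vertex $A$ with $x\in\hat A$, which exists by Lemma 4.

The cluster formed at $A$ is a subset of $\hat A$. Hence the pairs that contain a moved point $x$ cost at most $w_x$. The pairs of unmoved points cost at most $\mathrm{cost}(P)$ in all. Since $a\le1/2$, the total is at most

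$$\mathrm{cost}(P)+72aK\le37\,\mathrm{cost}(P)+72a\,\mathrm{cost}(Q).\qquad\square$$

### 3.3 Choosing the price

All that is left is to double the price until the number of clusters drops to $k$ or below.

THEOREM 1. *There is a deterministic polynomial time $O(1)$-approximation algorithm for* MIN-SUM $k$-CLUSTERING *in metric spaces. In particular, for every $0<\epsilon\le1$, an $O(\frac1\epsilon\log^{1+\epsilon}n)$-approximation can be computed in time $n^{O(1/\epsilon)}$.*

PROOF. Let $\delta\ge0$ be the least number such that joining all pairs at distance at most $\delta$ leaves at most $k$ connected components. Every distance inside an optimal cluster is at most $\mathrm{OPT}$, and every component has diameter at most $n\delta$. Thus $\delta\le\mathrm{OPT}\le n^3\delta$. If $\delta=0$, return the components.

Otherwise, the partition into singletons has more than $k$ clusters and satisfies (3) for the price $z_0=\delta/n$. Apply Lemma 1 with prices $2z_0,4z_0,\ldots$ until it returns at most $k$ clusters. By (3), this happens at the latest when the price exceeds $6\,\mathrm{OPT}$, so there are $O(\log n)$ calls.

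We now have partitions $P$ and $Q$, with $|Q|\le k<|P|$, that satisfy (3) for prices $z$ and $2z$ respectively. For $P$ this gives

$$\mathrm{cost}(P)\le300\,\mathrm{OPT}\qquad\text{and}\qquad z(|P|-k)\le6\,\mathrm{OPT}.$$

With $a$ as in Lemma 3, we have $a\le1$ and $a(k-|Q|)\le|P|-k$. So (3) for $Q$ gives

$$a\,\mathrm{cost}(Q)\le50a\big(6\,\mathrm{OPT}+2z(k-|Q|)\big)\le50\big(6\,\mathrm{OPT}+2z(|P|-k)\big)\le900\,\mathrm{OPT}.$$

Lemma 3 now returns at most $k$ clusters, of total cost at most $72\cdot1200\,\mathrm{OPT}$. $\square$

## 4. CONCLUDING REMARKS

By Claim 1, Theorem 1 also gives a constant factor approximation for the balanced $k$-median problem of [2, 3], in which a cluster $A$ with center $c$ costs $|A|\,d(c,A)$.

The ratio proved here, 86400, is very large. When additional clusters are allowed, the bicriteria algorithm of [2] has far better constants. It would be interesting to find a small ratio with exactly $k$ clusters, and to determine whether the argument extends to squared Euclidean distances.
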